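# The smoothest mixing, the true one? Nonlinear blind source separation by minimal complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear mixture of independent sources can be explained by infinitely many smooth models. An old proposal is to pick the simplest, and Gresele et al. conjectured that their independent mechanism analysis (IMA) is connected to such a principle. We give a measure of complexity for which the proposal becomes a theorem. It adds the entropies of the sources to the logarithmic growth rates of the derivatives of the mixing. For almost every invertible mixing in a Gevrey smoothness class, and for every smooth source distribution of finite entropy, the true model is the unique minimiser among *all* smooth ICA solutions, up to the order, scale and location of the sources. This needs one observed distribution, no more mixtures than sources, and no structure in the Jacobian. Gaussian sources cause an exception only if the class is rotation invariant. The excess complexity of any other solution is bounded below by an IMA contrast. We also prove that no contrast that is continuous in the $C^\infty$ topology can do the same, and that fitting the data within a compact smoothness class recovers sources of known distribution consistently.

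## 1 Introduction

Independent component analysis (ICA) models an observation as $x=f(s)$, where the sources $s_1,\dots,s_n$ are independent. If $f$ is linear, independence essentially determines the sources [6]. If $f$ is nonlinear, it does not [11], and blind source separation (BSS) needs a further principle.

Auxiliary variables provide one [12]. Without them, most results restrict the Jacobian of $f$: it may be isometric or nearly so [9, 4], conformal [3], or sparse [22]. Independent mechanism analysis (IMA), due to Gresele et al. [8], requires orthogonal columns. This excludes the standard counterexamples [8] and gives local identifiability [3]; see also [20]. Other results rely on kinks, either in the mixing [15] or in the source densities [18]. None of these covers smooth sources under a smooth mixing with an unrestricted Jacobian.

A more basic idea is to prefer the *simplest* explanation. For linear BSS, Pajunen [19] proposed minimising the total complexity of the sources and the mixing. For nonlinear BSS, smoothness has been advocated on empirical grounds [1, 21], although smooth spurious solutions exist [14]. Gresele et al. [8, §6] note that a suitable proxy for the complexity of a nonlinear mixing is missing, and conjecture a link between IMA and BSS by minimal complexity. We supply such a proxy, prove that it separates the sources, and establish a link with IMA.

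**Motivating example.** Suppose that the microphones at a cocktail party respond nonlinearly. Their response has tiny irregularities, fixed without regard to what is being said and equally fine over the whole range of the sources. These leave an imprint on the density of the recordings, which every model of the data must reproduce. A model that twists the sources squeezes the irregularities together in some direction. It therefore needs a more finely resolved mixing than the true model.

**Our approach.** We measure how finely a mixing must be resolved along source $i$ by a *bandwidth* $b_i$, the exponential rate in the growth of its derivatives. We then minimise
$$\sum_i H(s_i)+\sum_i\log b_i$$
over all ICA solutions, where $H$ is differential entropy. The main step is to show that no solution can hide the bandwidth of the true mixing, however its own mixing and source densities are tuned to the data.

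**Contributions.**

- We show that every continuous contrast, including the IMA contrast, identifies only a nowhere dense set of mixings (§3).
- We introduce a complexity contrast and prove that, for almost every mixing in a smoothness class, its minimisers are exactly the separating solutions. The excess complexity of other solutions splits into an IMA contrast and a nonnegative remainder (§4).
- For a known source distribution, we prove consistency. For Gaussian sources we also prove a dimension-free error bound for approximate minimisers (§5).

## 2 Background and preliminaries

### 2.1 Independent component analysis (ICA)

Throughout, $n\ge2$ and smooth means $C^\infty$. We write $J_f$ for the Jacobian, $\|\cdot\|_q$ for the $\ell^q$ norm, and $\|\cdot\|=\|\cdot\|_2$. For $z\in\mathbb C^n$ we put $\partial_z=\sum_iz_i\partial_i$.

**Definition 2.1 (Models and solutions).** A *model* $(f,p)$ consists of

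- a probability density $p(s)=\prod_ip_i(s_i)$ that is smooth and positive on an open box $\Omega\subseteq\mathbb R^n$, possibly unbounded, and zero elsewhere;
- a smooth diffeomorphism $f$ of $\Omega$ onto an open subset of $\mathbb R^n$.

A *solution* for $(f,p)$ is a model $(\tilde f,\tilde p)$, on any box $\tilde\Omega$, with $\tilde f(\tilde\Omega)=f(\Omega)$ and $\tilde f_*\tilde p=f_*p$. Its *residual map* is $a=f^{-1}\circ\tilde f$, so that $s=a(\tilde s)$. The solution is *separating* if $a$ is an element-wise map composed with a permutation, and *spurious* otherwise.

Spurious solutions always exist. One can compose $f$ with a measure-preserving automorphism (MPA) of $p$, and the Darmois construction generally gives others [11]. We will use the linear theory in the following form.

**Theorem 2.2 (Darmois–Skitovich; see [6, Thm. 11]).** *Let $s$ have independent nondegenerate components, at most one of them Gaussian. If $O$ is orthogonal and $Os$ has independent components, then $O$ is a signed permutation matrix.*

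### 2.2 Independent mechanisms and the IMA contrast

The principle of independent causal mechanisms holds that a mechanism is not tuned to its input [13]. Gresele et al. [8] apply this idea to the influences $\partial_if$ of the individual sources and arrive at the contrast
$$C_{\mathrm{IMA}}(f,p)=\mathbb E_{s\sim p}\Big[\sum_i\log\|\partial_if(s)\|-\log|\det J_f(s)|\Big].$$
By Hadamard's inequality the integrand is nonnegative. It vanishes exactly where the columns of $J_f$ are orthogonal.

## 3 Continuous contrasts are insufficient for nonlinear ICA

One might first try to measure complexity by $C_{\mathrm{IMA}}$, by distance from linearity, or by a Sobolev norm. All such choices fail for the same reason.

Fix $p$ on a bounded box $\Omega$. Let $\mathcal E$ be the set of smooth embeddings of $\overline\Omega$ in $\mathbb R^n$, with the $C^\infty$ topology. A contrast $C:\mathcal E\to\mathbb R$ *identifies* $f$ if $C(\tilde f)>C(f)$ for every spurious solution $(\tilde f,p)$ with $\tilde f\in\mathcal E$.

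**Proposition 3.1.** *The mixings identified by a continuous contrast form a nowhere dense subset of $\mathcal E$.*

*Proof.* Suppose they are dense in a nonempty open set $U$, and let $f\in U$ be identified. For a nonzero bump function $\chi$ on $\Omega$, the flow $a_t$ of the vector field $p^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ preserves $p$. Fix a small $t$ with $a_t\ne\mathrm{id}$ and $f\circ a_t\in U$. Since $a_t$ is the identity near $\partial\Omega$, neither it nor its inverse is an element-wise map composed with a permutation.

Choose identified mixings $f_j\to f\circ a_t$. Then $C(f_j)<C(f_j\circ a_t^{-1})$. In the limit $C(f\circ a_t)\le C(f)$, so $f$ is not identified, a contradiction. ∎

A contrast that works for a dense set of mixings must therefore be discontinuous. Ours depends on the growth of derivatives as their order tends to infinity.

## 4 Blind source separation by minimal complexity

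The remaining proofs are in Appendices A and B.

### 4.1 Intuition behind the contrast

The observed density satisfies $p_x(f(s))=p(s)/|\det J_f(s)|$. So the fine structure of $f$ shows in the data, unless it cancels in the determinant or against the source densities. We will see that cancellation in the determinant is destroyed by almost any change to the linear part of $f$. Cancellation against the sources is prevented by their independence: a factorised density has fine structure in only $n$ directions, whereas a typical mixing has it in all directions.

Reading a deformation off a fine texture is an idea we take from shape from texture [5] and from the estimation of deformed random fields [2]. There the deformed field is observed, and the deformation is fixed and smoother than the field. Here the deformation is itself the source of the texture, and a competing solution may depend on it arbitrarily.

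### 4.2 Definition and basic properties of the contrast

Fix an order $\sigma>1$.

**Definition 4.1 (Bandwidth).** A vector $b\in(0,\infty)^n$ is a *bandwidth* of a smooth map $f$ on $\Omega$ if, for every $s\in\Omega$,
$$\limsup_{|\alpha|\to\infty}\left(\frac{\|\partial^\alpha f(s)\|}{b^\alpha\,(|\alpha|!)^\sigma}\right)^{1/|\alpha|}\le1 .$$

**Definition 4.2 (Complexity contrast).** For a model $(f,p)$, let
$$C_{\mathrm{MC}}(f,p)=\sum_iH(s_i)+\inf_b\sum_i\log b_i ,$$
where $b$ ranges over the bandwidths of $f$. We set $C_{\mathrm{MC}}=+\infty$ if there is no bandwidth or if some entropy is not finite.

For a given $b$, this is the usual high-resolution code length of the sources, up to an additive constant, when source $i$ is quantised with step proportional to $1/b_i$. The sources are thus charged at the resolution on which the mechanism varies.

The true mixing will be taken from the following class. Competing solutions are not restricted.

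**Definition 4.3 (Smoothness class).** For $1<q\le2$, let $\mathcal G_q$ consist of the smooth maps $f:\Omega\to\mathbb R^n$ such that, for every $s\in\Omega$,
$$\limsup_{k\to\infty}\ \sup_{z\in\mathbb C^n,\ \|z\|_q\le1}\left(\frac{\|\partial_z^kf(s)\|}{(k!)^\sigma}\right)^{1/k}\le1 .$$

This is a Gevrey class with a fixed radius. The constant $1$ only fixes the units of the sources. The class $\mathcal G_2$ is rotation invariant.

**Proposition 4.4 (Basic properties).**

1. *$C_{\mathrm{MC}}$ is unchanged by permuting, rescaling or shifting the sources, and by invertible affine maps of the observations.*
2. *$\mathcal G_q$ is a vector space containing every real-analytic map. Each of its members has bandwidth $(1,\dots,1)$.*

In particular, membership of $\mathcal G_q$ imposes no relation on the derivatives of any finite order.

### 4.3 Theoretical analysis of $C_{\mathrm{MC}}$

Our results hold for the *typical* members of $\mathcal G_q$. Typicality is a condition on $f$ alone, stated in Definition A.3. It says that $f$ uses all the bandwidth the class allows and that this does not cancel in $\det J_f$.

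To show how common this is, let $(\xi_j)_{j\ge1}$ be dense in the unit sphere of the norm dual to $\|\cdot\|_q$ on $\mathbb R^n$. Identify $\mathbb C$ with the first two coordinates of $\mathbb R^n$, and put
$$w(s)=\sum_{j\ge1}\exp\big(-\sigma2^j+\mathrm i\,2^{\sigma j}\,\xi_j\cdot s\big).$$

**Theorem 4.5 (Almost every mixing is typical).** *Let $f_0\in\mathcal G_q$ be arbitrary.*

1. *For every $\theta\in\mathbb R$ outside a countable set, the map $f(s)=f_0(s)+\theta w(s)+Bs$ is a typical member of $\mathcal G_q$ for Lebesgue-almost every $B\in\mathbb R^{n\times n}$.*
2. *Let $q=2$. Let $W$ have independent centred stationary Gaussian components with spectral density proportional to $\exp(-2\sigma\|\xi\|^{1/\sigma})$, and let $B$ be an independent random matrix with a density. Then $f(s)=f_0(s)+W(s)+Bs$ is almost surely a typical member of $\mathcal G_2$.*

Part 1 is "almost every" in the sense of prevalence [10]. Part 2 describes a mechanism drawn isotropically and without reference to the sources. The map $w$ is globally Lipschitz. So if $f_0$ is bi-Lipschitz, as the leaky-tanh networks in the experiments of [8] are, the map in part 1 is invertible for all small $(\theta,B)$.

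The next theorem is the core of the paper. It turns a bound on the derivatives of $\tilde f$ of very high order into a bound on the *first* derivatives of the residual map.

**Theorem 4.6 (Bandwidth cannot be hidden).** *Let $(f,p)$ be a model with $f$ typical in $\mathcal G_q$. Let $(\tilde f,\tilde p)$ be any solution, with residual map $a$. Then every bandwidth $b$ of $\tilde f$ satisfies*
$$\|\partial_ja(\tilde s)\|_q\le b_j\qquad\text{for all }\tilde s\in\tilde\Omega\text{ and all }j.$$

Both $p$ and $\tilde p$ are arbitrary smooth factorised densities. They may be more or less regular than the mixing.

**Theorem 4.7 (Minimal complexity solves nonlinear BSS).** *Let $(f,p)$ be a model with $f$ typical in $\mathcal G_q$ and with finite source entropies. Then $C_{\mathrm{MC}}(f,p)=\sum_iH(s_i)$, and every solution satisfies*
$$C_{\mathrm{MC}}(\tilde f,\tilde p)\ \ge\ C_{\mathrm{MC}}(f,p)+C_{\mathrm{IMA}}(a,\tilde p).\tag{1}$$
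*Suppose also that $q<2$, or that at most one source is Gaussian. Then a solution minimises $C_{\mathrm{MC}}$ if and only if it recovers the sources up to permutation, rescaling and shift.*

Behind (1) is an identity. For a solution with finite entropies and bandwidth $b$,
$$\sum_j\big(H(\tilde s_j)+\log b_j\big)-\sum_iH(s_i)=C_{\mathrm{IMA}}(a,\tilde p)+\sum_j\mathbb E\log\frac{b_j}{\|\partial_ja\|},\tag{2}$$
and Theorem 4.6 makes the last sum nonnegative. The term $C_{\mathrm{IMA}}(a,\tilde p)$ is the IMA contrast of $\tilde f$ when lengths in observation space are measured in the metric that makes $f$ an isometry.

Some exception for Gaussian sources is needed when $q=2$. Rotating two of them with equal variance preserves both the distribution and the class.

**Corollary 4.8 (Identifiability).** *Consider all models whose mixing is typical for some $\sigma>1$ and some $q\in(1,2]$, with at most one Gaussian source if $q=2$. If one such model is a solution for another, their sources agree up to signed permutation and shift.*

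**Example 4.9 (Rotated Gaussian sources).** Let $n=2$, let $p$ be standard Gaussian, and let $\tilde f=f\circ R$, where $f$ is typical and $R$ is the rotation by $\vartheta$. By Theorem 4.6,
$$C_{\mathrm{MC}}(\tilde f,p)-C_{\mathrm{MC}}(f,p)\ge\tfrac2q\log\big(|\cos\vartheta|^q+|\sin\vartheta|^q\big).$$
For $q<2$ this is positive unless $\vartheta$ is a multiple of $\pi/2$.

## 5 Learning under a bandwidth constraint

Although $C_{\mathrm{MC}}$ is discontinuous, it can be imposed as a compact constraint. We take the source density as known, as with the base distribution of a normalising flow, and let $\Omega=\mathbb R^n$.

Fix $c>0$ and numbers $R_k$ with $R_k^{1/k}\to1$. Let $\mathcal K$ be the set of smooth $g:\mathbb R^n\to\mathbb R^n$ with
$$\|g(s)-g(s')\|\ge c\|s-s'\|,\qquad\sup_s\|\partial^\alpha g(s)\|\le R_{|\alpha|}(|\alpha|!)^\sigma\quad(|\alpha|\ge1).$$

**Corollary 5.1 (Consistency).** *Let $(f,p)$ satisfy all assumptions of Theorem 4.7, with $f\in\mathcal K$. Suppose $f_N\in\mathcal K$ and $(f_N)_*p\to f_*p$ weakly. Then every subsequence of $f_N^{-1}\circ f$ has a further subsequence converging locally uniformly to a permutation, rescaling and shift.*

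For example, let $f_N$ minimise over $\mathcal K$, to within $1/N$, the bounded-Lipschitz distance between $(f_N)_*p$ and the empirical distribution of $N$ independent observations. The hypothesis then holds almost surely, because empirical distributions converge weakly.

For Gaussian sources we can also bound the cost of allowing too much bandwidth. Recall the mean correlation coefficient $\mathrm{MCC}=\max_\pi\frac1n\sum_i|\mathrm{corr}(s_i,\tilde s_{\pi(i)})|$, where $\pi$ ranges over permutations.

**Corollary 5.2 (Approximate minimisers).** *Let $(f,p)$ be a model with $p$ standard Gaussian and $f$ typical in $\mathcal G_q$, where $q<2$. If a solution $(\tilde f,p)$ has a bandwidth with $\frac1n\sum_jb_j^2\le1+\varepsilon$, where $\varepsilon\ge0$, then*
$$\mathrm{MCC}\ge1-\Big(1+\frac2{2^{1-q/2}-1}\Big)\varepsilon .$$

## 6 Discussion

**Assumptions on the mixing function.** Our inductive bias is that the mechanism is equally finely structured throughout source space. This is generic in $\mathcal G_q$, but the class is defined in the source coordinates, so it remains an assumption. Typical mixings are nowhere analytic. An analytic network is therefore covered only after an arbitrarily small perturbation, and we leave the case $\sigma=1$ open.

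**IMA and complexity.** The conjecture in [8] is informal, and Theorem 4.7 proves one precise version of it. The IMA contrast appears as part of an excess code length, but in a metric that differs from the Euclidean metric on the observations. Our contrast is a proxy: we prove nothing about Kolmogorov complexity itself.

**Robustness.** Buchholz and Schölkopf [4] point out that identifiability over a dense class of functions is necessarily delicate, and Proposition 3.1 makes a related point. Section 5 gives two forms of stability for a known source distribution. We have no convergence rate and no efficient algorithm, and the sample size needed may be very large.

**Dependent latent variables.** In Theorem 4.6, independence serves only to stop the latent densities from absorbing the fine structure of the mixing. The theorem also holds if both latent densities are real-analytic instead of factorised (Remark B.1). This may be useful in causal representation learning.

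**Conclusion.** Continuous measures of simplicity cannot solve nonlinear BSS for a dense set of mixings. Measured by source entropy and bandwidth, the simplest ICA solution is the true one for almost every mixing in a smoothness class.

---

# APPENDIX

## Overview

- Appendix A develops a calculus for the growth of Taylor coefficients along curves and defines typical mixings.
- Appendix B proves the results of §4 and §5.

## A Taylor coefficients along curves

Gevrey classes are known to be closed under composition and inversion [17]. We need versions of these facts that lose nothing in the exponential rate. We prove them using weighted algebras of power series, a standard tool [7].

### A.1 Weights and types

A *weight* is a positive sequence $\omega=(\omega_k)_{k\ge0}$ with $\omega_0=1$ such that $\omega_k^{1/k}$, $k\ge1$, is nondecreasing and tends to infinity. Weights satisfy $\omega_i\omega_j\le\omega_{i+j}$ and are eventually nondecreasing. If $\omega$ is a weight, so are $(r^k\omega_k)$ for $r>0$ and
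$$\omega^-_k=\omega_k/(k+1).$$
Our reference weight is $m_k=(k!)^{\sigma-1}$.

Let $F$ be a smooth scalar-, vector- or matrix-valued function near $t=0$, with Taylor series $\sum_kF_kt^k$. Define a vector space $\mathcal A_\omega$ and the *type* $\tau^\omega$ by
$$F\in\mathcal A_\omega\iff\sum_{k\ge0}\frac{\|F_{k+1}\|}{\omega_k}<\infty,\qquad\tau^\omega(F)=\limsup_{k\to\infty}\Big(\frac{\|F_{k+1}\|}{\omega_k}\Big)^{1/k}.$$
Then $\tau^\omega(F)<1$ implies $F\in\mathcal A_\omega$, which implies $\tau^\omega(F)\le1$. The type of a sum is at most the largest type of its terms. For the reference weight,
$$\tau^m(F)=\limsup_k\big(\|F^{(k)}(0)\|/(k!)^\sigma\big)^{1/k}.$$

For $G$ smooth near $y\in\mathbb R^d$, let $G_k(z)=\partial_z^kG(y)/k!$, a homogeneous polynomial on $\mathbb C^d$. For $u\in\mathbb R^d$, put
$$T^\omega_G(y,u)=\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\ \sup_{\|z-u\|_\infty\le\delta}\Big(\frac{\|G_{k+1}(z)\|}{\omega_k}\Big)^{1/k}.$$
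If $G$ is analytic at $y$, then $T_G^\omega(y,u)=0$. If $d=1$ and $\tau^\omega(G)<\infty$, then $T^\omega_G(0,u)=|u|\,\tau^\omega(G)$.

If $f\in\mathcal G_q$ and $\tilde f$ has bandwidth $b$, then at all points of their domains
$$T^m_f,\ T^m_{J_f}\le\|u\|_q,\qquad T^m_{\tilde f},\ T^m_{J_{\tilde f}}\le\sum_jb_j|u_j|.\tag{3}$$
For $f$ this follows from Definition 4.3, and for $\tilde f$ from the multinomial theorem. For the Jacobians, apply Cauchy's estimate to $(\partial_iG)_k=\partial_{z_i}G_{k+1}$ and use $(m_{k+1}/m_k)^{1/k}\to1$.

### A.2 Composition and inversion

**Lemma A.1.** *Let $\gamma$ be a smooth curve with $\gamma(0)=y$ and $\gamma'(0)=u$, and suppose $T^\omega_G(y,u)<1$.*

1. *If $\gamma\in\mathcal A_\omega$, then $G\circ\gamma\in\mathcal A_\omega$.*
2. *If $J_G(y)$ is invertible and $G\circ\gamma\in\mathcal A_\omega$, then $\gamma\in\mathcal A_\omega$.*

*Proof.* Let $\mathcal B$ be the space of formal series $x=\sum_kx_kt^k$ with $\sum_k|x_k|/\omega_k<\infty$. For $\epsilon>0$, put
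$$\omega^\epsilon_k=\max(\omega_k,\epsilon^{-k}),\qquad|x|_\epsilon=\sum_k|x_k|/\omega_k^\epsilon .$$
For vectors of series, take the maximum over components. The sequence $\omega^\epsilon$ is a weight that equals $\omega$ for large $k$. So $|\cdot|_\epsilon$ is a complete submultiplicative norm on $\mathcal B$. By dominated convergence,
$$|x-x_0|_\epsilon\to0\quad\text{as }\epsilon\to0,\qquad\text{for each }x\in\mathcal B.\tag{4}$$

Choose $\delta>0$ such that $g_k=\sup_{\|z-u\|_\infty\le2\delta}\|G_{k+1}(z)\|$ satisfies $\sum_kg_k/\omega_k<\infty$. By Cauchy's estimate, the coefficient of $(z-u)^\beta$ in $G_{k+1}(z)$ has norm at most $g_k(2\delta)^{-|\beta|}$. Consider the ball
$$D_\epsilon=\{\zeta\in\mathcal B^d:|\zeta-u|_\epsilon\le\delta\}.$$
Summing over $\beta$ shows that on $D_\epsilon$ the map $\zeta\mapsto G_{k+1}(\zeta)$ is bounded by $Kg_k$ and has Lipschitz constant at most $Kg_k$, where $K$ depends only on $d$ and $\delta$. Hence
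$$R(\zeta)=\sum_{k\ge1}t^kG_{k+1}(\zeta)$$
converges in $|\cdot|_\epsilon$ on $D_\epsilon$. Its norm and Lipschitz constant there are at most $K\sum_{k\ge1}g_k/\omega^\epsilon_k$, which tends to $0$ with $\epsilon$.

Write the Taylor series of $\gamma$ and $G\circ\gamma$ as $y+t\zeta$ and $G(y)+t\eta$. These functions lie in $\mathcal A_\omega$ exactly when $\zeta$ and $\eta$, respectively, have components in $\mathcal B$. The chain rule gives the formal identity
$$\eta=J_G(y)\,\zeta+R(\zeta).\tag{5}$$

For part 1, (4) gives $\zeta\in D_\epsilon$ for small $\epsilon$, so $\eta$ has components in $\mathcal B$.

For part 2, the series $J_G(y)^{-1}\eta$ has constant term $u$. By (4), for small $\epsilon$ the map $\bar\zeta\mapsto J_G(y)^{-1}(\eta-R(\bar\zeta))$ is a contraction of $D_\epsilon$ into itself. Its fixed point solves (5). The formal solution of (5) is unique, since the $j$-th coefficient of $R(\zeta)$ involves only $\zeta_0,\dots,\zeta_{j-1}$. So $\zeta\in\mathcal B^d$. ∎

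Applying the lemma to the weights $(r^k\omega_k)$ gives, whatever the value of $T=T_G^\omega(y,u)$,
$$\tau^\omega(G\circ\gamma)\le\max\{\tau^\omega(\gamma),T\},\tag{6}$$
and, if $J_G(y)$ is invertible,
$$\tau^\omega(\gamma)\le\max\{\tau^\omega(G\circ\gamma),T\}.\tag{7}$$

### A.3 Typical mixings

A curve and its derivative have the same type $\tau^m$. The next lemma separates them by a weight adapted to the curve.

**Lemma A.2.** *Let $\tau^m(F)>\rho>0$. There is a weight $\omega$ with $\omega_k\ge\rho^km_k/(k+1)$ such that $F\in\mathcal A_\omega$ and $F'\notin\mathcal A_\omega$. It can be chosen as a Borel function of $(F_k)_{k\ge2}$.*

*Proof.* Put $d_k=(k+1)^2\|F_{k+1}\|$. Define a weight by $\nu_0=1$ and
$$\nu_k=\max\Big\{\rho^km_k,\ \max_{1\le j\le k}d_j^{k/j}\Big\}\qquad(k\ge1).$$
Since $\nu_k\ge d_k$ for $k\ge1$, we have $F\in\mathcal A_\nu$.

There are infinitely many $k$ with $d_k>\rho^km_k$. For each, let $j\le k$ maximise $d_j^{1/j}$. Then $d_j^{1/j}>\rho m_k^{1/k}\ge\rho m_j^{1/j}$, so $\nu_j=d_j$. These indices $j$ are unbounded because $m_k^{1/k}\to\infty$. Hence $F\notin\mathcal A_{(\nu^-)^-}$.

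Take $\omega=\nu^-$ if $F\in\mathcal A_{\nu^-}$, and $\omega=\nu$ otherwise. In both cases $F\in\mathcal A_\omega$ and $F\notin\mathcal A_{\omega^-}$. If $F'\in\mathcal A_\omega$, then $\sum_{k\ge1}(k+1)\|F_{k+1}\|/\omega_{k-1}<\infty$. As $\omega$ is eventually nondecreasing, this would give $F\in\mathcal A_{\omega^-}$. ∎

**Definition A.3 (Typical mixing).** A map $f\in\mathcal G_q$ is *typical* if the following holds for all rational $s\in\Omega$, all rational $v\ne0$ and all rational $\rho\in(0,\|v\|_q)$. There is a weight $\omega$ with $\omega_k\ge\rho^km_k/(k+1)$ such that, as functions of $t$,
$$f(s+tv)\in\mathcal A_\omega\qquad\text{and}\qquad\det J_f(s+tv)\notin\mathcal A_\omega .$$

## B Proofs

### B.1 Proof of Proposition 4.4

Multiplying $s_i$ by $\lambda\ne0$ adds $\log|\lambda|$ to its entropy and divides $b_i$ by $|\lambda|$. The other invariances are immediate.

The class $\mathcal G_q$ is clearly a vector space. It contains the analytic maps, because their $k$-th derivatives at a point are $O(K^kk!)$ for some $K$, and $\sigma>1$.

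For $|\alpha|=k$, the coefficient of $z^\alpha$ in $\partial_z^kf$ is $(k!/\alpha!)\,\partial^\alpha f$. The polydisc with radii $\alpha_i/k$ lies in the unit ball of $\|\cdot\|_q$, so Cauchy's estimate gives
$$\|\partial^\alpha f\|\le\frac{\alpha!\,k^k}{k!\,\alpha^\alpha}\sup_{\|z\|_q\le1}\|\partial_z^kf\|\le(k+1)^n\sup_{\|z\|_q\le1}\|\partial_z^kf\|.$$
The last step holds because $\alpha$ is a mode of the multinomial distribution with $k$ trials and probabilities $\alpha_i/k$, which has at most $(k+1)^n$ outcomes. Thus $(1,\dots,1)$ is a bandwidth. ∎

### B.2 Proof of Theorem 4.5

Call $f_1\in\mathcal G_q$ *full* if $t\mapsto f_1(s+tv)$ has type $\tau^m=\|v\|_q$ for all rational $s\in\Omega$ and rational $v\ne0$.

**Step 1: if $f_1$ is full, then $f_1(s)+Bs$ is typical for almost every $B$.** Fix rational $s,v,\rho$ as in Definition A.3. Apply Lemma A.2 to $F(t)=f_1(s+tv)$ to get $\omega$. Adding $B(s+tv)$ keeps $F$ in $\mathcal A_\omega$.

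Put $J(t)=J_{f_1}(s+tv)$. Since $F'=Jv\notin\mathcal A_\omega$, some entry $J_{ij}$ is not in $\mathcal A_\omega$. Choose a linear functional $\Lambda$ on scalar smooth germs that vanishes on $\mathcal A_\omega$ and has $\Lambda(J_{ij})=1$. Then
$$P(B)=\Lambda\big(\det(J+B)\big)$$
is a polynomial in the entries of $B$. If $\pi$ is a permutation with $\pi(i)=j$, the coefficient of $\prod_{l\ne i}B_{l\pi(l)}$ in $P$ is $\pm1$. So $P(B)\ne0$ for almost every $B$, and then $\det(J+B)\notin\mathcal A_\omega$. There are only countably many triples $(s,v,\rho)$.

**Step 2: proof of part 1.** Write $k_j=2^j$. Hölder's inequality and $x^ke^{-x}\le(k+1)!/x$ give
$$\|\partial_z^kw(s)\|\le2\|z\|_q^k\sum_j\big(k_j^ke^{-k_j}\big)^\sigma\le2\|z\|_q^k\,((k+1)!)^\sigma .$$
So $w\in\mathcal G_q$, and $w$ is globally Lipschitz.

Now let $v$ be real with $\|v\|_q=1$, and let $0.9<r<1$. Infinitely many $j$ satisfy $\xi_j\cdot v\ge r$. For such $j$, take $k=k_j$ and isolate the $j$-th term:
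$$\|\partial_v^kw(s)\|\ge(k/e)^{\sigma k}\Big(r^k-\sum_{l\in\mathbb Z\setminus\{0\}}\big(2^le^{1-2^l}\big)^{\sigma k}\Big).$$
The numbers $2^le^{1-2^l}$, $l\ne0$, are summable and smaller than $0.83$. So the last sum is $O(0.83^k)$. By Stirling's formula the type of $t\mapsto w(s+tv)$ is at least $r$. Letting $r\to1$ and rescaling, this type equals $\|v\|_q$ for all $s$ and all $v\ne0$.

For fixed $(s,v)$, the germs of type less than $\|v\|_q$ form a vector space that does not contain $w(s+tv)$. It therefore contains $(f_0+\theta w)(s+tv)$ for at most one $\theta$. So $f_0+\theta w$ is full for all but countably many $\theta$, and Step 1 applies.

**Step 3: proof of part 2.** Let $\mu$ be the spectral measure and put $M_k^2=\int\|\xi\|^{2k}d\mu$. In polar coordinates, $M_k^2$ is a constant multiple of $\Gamma(\sigma(2k+n))(2\sigma)^{-2\sigma k}$. Stirling's formula gives $(M_k/(k!)^\sigma)^{1/k}\to1$.

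Let $\|D^kW\|$ be the Hilbert–Schmidt norm of the $k$-th derivative, so that $\|\partial_z^kW\|\le\|z\|^k\|D^kW\|$. For a cube $Q$, the Sobolev inequality applied to each entry gives
$$\mathbb E\sup_Q\|D^kW\|^2\le K_Q\sum_{j=0}^nM_{k+j}^2,$$
with $K_Q$ independent of $k$. Markov's inequality and the Borel–Cantelli lemma show that $W\in\mathcal G_2$ almost surely.

For fixed $(s,v)$, each component of $\partial_v^k(f_0+W)(s)$ is Gaussian. By isotropy its standard deviation is $(\|v\|+o(1))^k(k!)^\sigma$. For $r<1$, its modulus is below $r^k$ standard deviations with probability at most $r^k$, whatever its mean. By Borel–Cantelli, $f_0+W$ is almost surely full. Step 1 and Fubini's theorem finish the proof. The events involved are measurable because the weight in Lemma A.2 is chosen measurably. ∎

### B.3 Proof of Theorem 4.6

Let $h=a^{-1}=\tilde f^{-1}\circ f$ and $N(s,v)=\sum_jb_j|\partial_vh_j(s)|$. It suffices to show that $\|v\|_q\le N(s,v)$ for all $s\in\Omega$ and $v\in\mathbb R^n$. Taking $s=a(\tilde s)$ and $v=\partial_ja(\tilde s)$ then gives the theorem.

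Suppose, for a contradiction, that the open set
$$U=\{(s,v):N(s,v)<\|v\|_q\}$$
is not empty. Equality of the observed densities reads
$$\ell(s):=\log|\det J_f(s)|-\log|\det J_{\tilde f}(h(s))|=\sum_i\log p_i(s_i)-\sum_j\log\tilde p_j(h_j(s)).\tag{8}$$

**Step 1: choice of a point.** Let $Z_{ij}$ be the closed subset of $\Omega$ where $\nabla h_j$ is parallel to the $i$-th coordinate axis. Its boundary is nowhere dense. Choose a rational $s^0$ in the projection of $U$ that lies on none of these boundaries.

If $s^0\in Z_{ij}$, then $h_j$ depends only on $s_i$ near $s^0$, and we merge the two corresponding terms of (8) into one function of $s_i$. Near $s^0$ we obtain a finite sum
$$\ell(s)=\sum_l\psi_l(r_l(s)).\tag{9}$$
Each $\psi_l$ is smooth near $0$, and each $r_l$ is one of the functions $s_i-s_i^0$ or $h_j(s)-h_j(s^0)$. By the merging and the invertibility of $J_h$, the vectors $c_l=\nabla r_l(s^0)$ are nonzero and pairwise non-parallel.

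Let $V$ be the nonempty open set of $v$ with $(s^0,v)\in U$ and $c_l\cdot v\ne0$ for all $l$. For any function $G$, write $G^v(t)=G(s^0+tv)$.

Let $v\in V$. By (3), $f^v$ and $(J_f)^v$ have type $\tau^m\le\|v\|_q$. Since $\tilde f\circ h^v=f^v$, (3) and (7) give the same bound for $h^v$. Then (6) gives it for $J_{\tilde f}\circ h^v$. The function $\log|\det|$ is analytic at invertible matrices, so (6) yields
$$\tau^m(\ell^v)\le\|v\|_q,\qquad\tau^m(r_l^v)\le\|v\|_q\qquad(v\in V).\tag{10}$$

**Step 2: the source terms have smaller type.** We first show that the terms of (9) cannot cancel each other.

*Claim.* Let $\omega$ be a weight for which all $\tau_l=\tau^\omega(\psi_l)$ are finite. Let $\kappa\ge0$ be such that $\ell^v$ and all $r_l^v$ have type $\tau^\omega\le\kappa\|v\|_q$ for every $v\in V$. Then $\tau_l|c_l\cdot v|\le\kappa\|v\|_q$ for all $l$ and all $v\in V$.

*Proof of the claim.* Otherwise $\max_l\tau_l|c_l\cdot v|>\kappa\|v\|_q$ on a nonempty open subset of $V$. As the $c_l$ are pairwise non-parallel, ties for this positive maximum lie in finitely many hyperplanes. Choose $v$ in the subset for which the maximum, $\mu$, is attained by a single index $l$.

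By (6), every other term $\psi_{l'}\circ r_{l'}^v$ has type less than $\mu$. So does $\ell^v$. By (9), the function $\Psi=\psi_l\circ r_l^v$ has type less than $\mu$.

Put $c=c_l\cdot v\ne0$ and $\gamma(t)=(r_l^v)^{-1}(ct)$, so that $\gamma'(0)=1$. Since $r_l^v\circ\gamma$ is linear, (7) gives $\tau^\omega(\gamma)\le\tau^\omega(r_l^v)<\mu$. Then (6) gives $\tau^\omega(\Psi\circ\gamma)<\mu$. But $\Psi(\gamma(t))=\psi_l(ct)$ has type $|c|\tau_l=\mu$. This proves the claim.

Next, every $\tau^m(\psi_l)$ is finite. Suppose not. Let $A_k$ be the largest modulus of the $(k+1)$-st Taylor coefficients of the $\psi_l$, and put
$$\lambda_k=\max\Big\{1,\max_{1\le j\le k}(A_j/m_j)^{1/j}\Big\},\qquad\omega_k=m_k\lambda_k^k .$$
Then $\lambda_k$ is nondecreasing and unbounded, so $\omega$ is a weight. We have $A_k\le\omega_k$ for $k\ge1$, with equality infinitely often. Hence $\max_l\tau^\omega(\psi_l)=1$. On the other hand, the functions in (10) have $\tau^\omega=0$. The claim with $\kappa=0$ gives $\tau^\omega(\psi_l)=0$ for all $l$, a contradiction.

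We may therefore apply the claim with $\omega=m$ and $\kappa=1$. It gives
$$\tau^m(\psi_l)\,|c_l\cdot v|\le\|v\|_q\qquad(v\in V).$$
Because $q>1$ and $n\ge2$, the norm $\|\cdot\|_q$ is not linear on any open set. So equality holds only on a relatively closed subset of $V$ with empty interior. We can thus choose a rational $v\in V$ and a rational $\rho$ with
$$\max\Big\{N(s^0,v),\ \max_l\tau^m(\psi_l)\,|c_l\cdot v|\Big\}<\rho<\|v\|_q.\tag{11}$$

**Step 3: contradiction with typicality.** Let $\omega$ be the weight that Definition A.3 provides for $(s^0,v,\rho)$. Since $\omega_k\ge\rho^km_k/(k+1)$, we have $T^\omega_G\le T_G^m/\rho$ for every $G$. By (3) and (11), $T_G^\omega<1$ in each of these cases:

- $G=\tilde f$ and $G=J_{\tilde f}$, at $(h(s^0),\partial_vh(s^0))$;
- $G=\psi_l$, at $(0,c_l\cdot v)$.

We know that $\tilde f\circ h^v=f^v\in\mathcal A_\omega$. Part 2 of Lemma A.1 gives $h^v\in\mathcal A_\omega$, and hence $r_l^v\in\mathcal A_\omega$ for all $l$. Part 1 then gives $J_{\tilde f}\circ h^v\in\mathcal A_\omega$ and $\psi_l\circ r_l^v\in\mathcal A_\omega$. By (8) and (9),
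$$(\det J_f)^v=\pm\det\big(J_{\tilde f}\circ h^v\big)\exp\Big(\sum_l\psi_l\circ r_l^v\Big),$$
with a fixed sign near $t=0$. The right side is an analytic function of members of $\mathcal A_\omega$, so it lies in $\mathcal A_\omega$ by part 1 again. This contradicts Definition A.3. ∎

**Remark B.1.** Suppose $p$ and $\tilde p$ are positive and real-analytic, but not necessarily factorised. Choose any rational $(s^0,v)\in U$ and any rational $\rho$ strictly between $N(s^0,v)$ and $\|v\|_q$. Step 3 applies directly, with the exponential replaced by $p^v/(\tilde p\circ h^v)$. So Theorem 4.6 holds in this case too.

### B.4 Proof of Theorem 4.7

Consider a solution with finite entropies that has a bandwidth. Every other solution has contrast $+\infty$. The change of variables $s=a(\tilde s)$ gives
$$\log|\det J_a(\tilde s)|=\log\tilde p(\tilde s)-\log p(s).$$
The right side is integrable, with mean $\sum_iH(s_i)-\sum_jH(\tilde s_j)$.

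Put $\beta_j=\sup_{\tilde\Omega}\|\partial_ja\|_q$. By Theorem 4.6, $0<\beta_j\le b_j$ for every bandwidth $b$. Hence
$$
\begin{aligned}
C_{\mathrm{MC}}(\tilde f,\tilde p)-\sum_iH(s_i)&\ge\mathbb E\Big[\sum_j\log\beta_j-\log|\det J_a|\Big]\\
&=C_{\mathrm{IMA}}(a,\tilde p)+\sum_j\mathbb E\log\frac{\beta_j}{\|\partial_ja\|}.
\end{aligned}\tag{12}
$$
All integrands in the last line are nonnegative, since $\|\cdot\|\le\|\cdot\|_q$. The same computation with $b$ in place of $\beta$ proves (2).

Applied to the true model, (12) gives $C_{\mathrm{MC}}(f,p)\ge\sum_iH(s_i)$. Proposition 4.4 gives the reverse inequality. Now (12) implies (1).

If the solution is a minimiser, the integrands in the last line of (12) vanish almost everywhere, and by continuity everywhere. So the columns of $J_a$ are orthogonal, and
$$\|\partial_ja\|=\|\partial_ja\|_q=\beta_j\qquad\text{on }\tilde\Omega .$$
In the variables $\beta_j\tilde s_j$, the map $a$ is a local Euclidean isometry of a connected open set, and hence a rigid motion. Thus
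$$s=O\operatorname{diag}(\beta)\,\tilde s+s_*$$
for an orthogonal matrix $O$ and a constant vector $s_*$.

If $q<2$, a vector with equal $\ell^2$ and $\ell^q$ norms has at most one nonzero entry, so $O$ is a signed permutation. If at most one source is Gaussian, the same follows from Theorem 2.2, because $O^\top s$ has independent components. The converse is part 1 of Proposition 4.4. ∎

### B.5 Proof of Corollary 4.8

Let the two models be $(f,p)$ and $(\tilde f,\tilde p)$, with orders $\sigma$ and $\tilde\sigma$. If $\tilde\sigma<\sigma$, every positive vector is a bandwidth of $\tilde f$ at order $\sigma$. Theorem 4.6 would then give $J_a=0$. By symmetry, $\sigma=\tilde\sigma$.

Both mixings now have bandwidth $(1,\dots,1)$. Theorem 4.6, applied in both directions, shows that the columns of $J_a$ and of $J_{a^{-1}}$ have Euclidean norm at most $1$. By Hadamard's inequality both determinants have modulus at most $1$, so $|\det J_a|=1$. Equality in Hadamard's inequality makes the columns of $J_a$ orthonormal, and their $\ell^q$ norms then equal $1$ as well. The end of B.4 applies with $\beta=(1,\dots,1)$. ∎

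### B.6 Proof of Corollary 5.1

The maps $f_N$ are uniformly Lipschitz and the measures $(f_N)_*p$ are tight, so $f_N(0)$ is bounded. By the Arzelà–Ascoli theorem, any subsequence has a further subsequence converging locally uniformly, with all derivatives, to some $g\in\mathcal K$.

Every member of $\mathcal K$ is injective, has invertible Jacobian and has closed image, so it is a diffeomorphism of $\mathbb R^n$. Moreover $g_*p=f_*p$. Hence $(g,p)$ is a solution with bandwidth $(1,\dots,1)$, and $C_{\mathrm{MC}}(g,p)\le\sum_iH(s_i)$. By Theorem 4.7, $g^{-1}\circ f$ is a permutation, rescaling and shift. Finally, with $y=g^{-1}(x)$,
$$\|f_N^{-1}(x)-y\|\le c^{-1}\|g(y)-f_N(y)\|,$$
which tends to $0$ locally uniformly along the subsequence. ∎

### B.7 Proof of Corollary 5.2

We begin with the standard Hermite proof of the Gaussian Poincaré inequality. For a related energy argument in identifiability, see [16].

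By Theorem 4.6, $a$ is Lipschitz. Put $L=\mathbb E[s\tilde s^\top]$, which equals $\mathbb E J_a$ by Gaussian integration by parts. Put $\Delta=\mathbb E\|s-L\tilde s\|^2$. The Hermite expansion of $s-L\tilde s$ in $\tilde s$ has only terms of degree at least two. Hence
$$n=\|L\|_F^2+\Delta,\qquad\|L\|_F^2+2\Delta\le\mathbb E\|J_a\|_F^2\le\sum_jb_j^2\le n(1+\varepsilon).$$
It follows that $\|L\|_F^2\ge n(1-\varepsilon)$.

The $j$-th column of $L$ has $\ell^q$ norm at most $b_j$, and $\sum_jb_j^q\le n(1+\varepsilon)$ by Jensen's inequality. Therefore
$$\sum_{i,j}\big(|L_{ij}|^q-L_{ij}^2\big)\le2n\varepsilon .$$
Every term is nonnegative, since the $L_{ij}$ are correlations. A term with $L_{ij}^2\le\frac12$ is at least $(2^{1-q/2}-1)L_{ij}^2$. So the remaining entries satisfy
$$\sum_{L_{ij}^2>1/2}|L_{ij}|\ \ge\sum_{L_{ij}^2>1/2}L_{ij}^2\ \ge\ n(1-\varepsilon)-\frac{2n\varepsilon}{2^{1-q/2}-1}.$$
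The operator norm of $L$ is at most $1$, so each row and each column contains at most one such entry. Their positions extend to a permutation, which gives the bound on the MCC. ∎
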